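\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Pbb}{\mathbb{P}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\GL}{GL}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}
\title{Minimal Realization of Jump Linear Systems with Hidden Invertible Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the minimal realization problem for noise-free jump linear systems with unobserved i.i.d.\ switching, invertible mode matrices and rational data. Two systems are equivalent if every input gives the same output law, and we do not assume that the modes can be told apart. We give algorithms that decide equivalence and compute a realization with the least state dimension and, in that dimension, the fewest modes. In dimension at most $n$, a horizon of $n(n-1)$ determines the minimal dimension. The worst-case horizon for the number of modes, and for equivalence, is $n!\,2^{\Theta(n)}$. The upper bound is independent of the number of modes, their probabilities and the size of the entries. It extends to real entries with a dependence on the field they generate, and then no bound in $n$ alone exists. Computing the minimal number of modes is PSPACE-hard. The equivalence test extends to stationary irreducible Markov switching.
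\end{abstract}

\section{Introduction}
A jump linear system (JLS) is a linear system whose state matrix is redrawn at every step from a finite list of modes. Such models describe plants subject to faults and economies that move between regimes~\cite{costa}. Often the active mode is not measured. An experimenter can then learn only the probability law of the output that each input produces.

For time-invariant systems, realization theory rests on three facts~\cite{hokalman}. A realization is minimal exactly when it is controllable and observable. Two systems of order $n$ that share their first $2n$ Markov parameters share all of them. A minimal realization can be computed from those parameters. The second fact is what makes realization a finite problem.

There are analogues for switched systems when the switching signal is available~\cite{pbs,pv,rouphael}. With hidden modes, identifiability has been proved under conditions that separate the modes, such as rank conditions~\cite{vcs} or distinct transition densities~\cite{bwl}. Finite-horizon theorems for hidden Markov chains~\cite{bk} do not apply, because the hidden continuous state takes infinitely many values. The closest work is that of Sarkar, Roozbehani and Dahleh~\cite{srd}. They ask for the minimal state dimension, the minimal number of modes in that dimension, and the length of experiment needed to find them, which they call the information complexity. They use second moments over a horizon of order $n^2$ under a nondegeneracy assumption, and count modes by the rank of a matrix. They leave the mode probabilities open and argue informally that counting modes is hard.

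We answer these questions when the realization must reproduce the whole output law. Our structural assumption is that the mode matrices are invertible, as they are when continuous-time dynamics are sampled. Under it we prove the following.
\begin{itemize}
\item Every such JLS has an explicit horizon such that any JLS of the minimal dimension that agrees with it up to that horizon agrees with it forever (Theorem~\ref{th:finite}).
\item For rational data, equivalence is decidable and a minimal realization, including its probabilities, is computable (Theorem~\ref{th:alg}). Both tasks are PSPACE-hard (Theorem~\ref{th:hard}).
\item For rational matrices, the information complexity of the number of modes is $n!\,2^{\Theta(n)}$, while that of the dimension is at most $n(n-1)$ (Theorem~\ref{th:info}).
\item For rational data, equivalence remains decidable under stationary irreducible Markov switching with mode-dependent input and output matrices (Theorem~\ref{th:markov}).
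\end{itemize}

The idea is to encode the output laws as the Markov parameters $\alpha\nu^t\beta$ of a time-invariant system over the group algebra of a matrix group. Harju and Karhum\"aki~\cite{hk} decided equivalence of multitape automata by counting dimensions over a division ring containing a group algebra. Our group algebras can have zero divisors, so we count von Neumann dimensions. We bound their denominators by combining a theorem of Farkas and Linnell~\cite{fl} with Minkowski's method for finite matrix groups~\cite{gl}. Zero divisors then supply the lower bounds.

Section~\ref{notation} fixes notation and Section~\ref{model} describes the model. Section~\ref{setup} presents the algorithms, Section~\ref{results} contains the theorems and proofs, and Section~\ref{conclusion} lists open questions.

\section{Mathematical Notation}\label{notation}
Write $[s]=\{1,\dots,s\}$. For a word $w=w_1\cdots w_t$ over $[s]$, put $|w|=t$, $A_w=A_{w_t}\cdots A_{w_1}$, $p_w=\prod_kp_{w_k}$ and $w(j,k]=w_{j+1}\cdots w_k$. The empty word has $A_w=I$. Define
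\begin{equation}\label{K}
K(d)=2^{\lfloor d/2\rfloor}\prod_{q\text{ prime}}q^{\sum_{j\ge0}\lfloor d/(q^j(q-1))\rfloor}.
\end{equation}
The product is Minkowski's constant~\cite{gl}. Only primes $q\le d+1$ contribute, with exponent at most $dq/(q-1)^2$. Mertens' estimate $\sum_{q\le x}(\log q)/q=\log x+O(1)$ therefore gives $K(d)\le d!\,2^{O(d)}$.

For a group $\Gamma$, the algebra $\Cbb[\Gamma]$ consists of finite formal sums $x=\sum_gx_g[g]$, with $[g][h]=[gh]$. A finitely supported measure on $\Gamma$ is such a sum, and multiplication is convolution. Let $\mathcal H_\Gamma$ be the Hilbert space with orthonormal basis $\Gamma$. An $h\times k$ matrix $P$ over $\Cbb[\Gamma]$ acts by left multiplication as a bounded operator $\mathcal H_\Gamma^k\to\mathcal H_\Gamma^h$. Its rank $\rk_\Gamma P\in[0,h]$ is the von Neumann dimension of the closure of its range. We use the following published facts.
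\begin{itemize}
\item[(R1)] Nested closed ranges of equal von Neumann dimension coincide.
\item[(R2)] The rank is unchanged when $\Gamma$ is replaced by a larger group. If $\Gamma_0\subset\Gamma$ has finite index $N$, a choice of coset representatives rewrites $P$ as an $hN\times kN$ matrix $P_0$ over $\Cbb[\Gamma_0]$, and $\rk_{\Gamma_0}P_0=N\rk_\Gamma P$.
\item[(R3)] Let $\ell$ be an odd prime, $\Z_\ell$ the $\ell$-adic integers, and $\Gamma=\{g\in\GL_d(\Z_\ell):g\equiv I\bmod\ell\}$, regarded as a discrete group. Every matrix over $\overline\Q[\Gamma]$ has integer rank.
\end{itemize}
For (R1) and (R2) see~\cite[Section 1.1]{luck}. Fact (R3) is due to Farkas and Linnell~\cite[Theorem 1.1 and its proof in Section 7]{fl}.

\section{System Model}\label{model}
A JLS $\Sigma$ of dimension $n$ with $s$ modes is
\begin{equation}\label{jls}
x_{k+1}=A_{\theta_k}x_k+Bu_k,\quad y_k=Cx_k,\quad x_0=0,
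\end{equation}
where $x_k\in\R^n$, $u_k\in\R^r$ and $y_k\in\R^m$. The $\theta_k\in[s]$ are unobserved and i.i.d., with $\Pbb(\theta_k=i)=p_i>0$. Systems that we compare have the same $m$ and $r$. Primes refer to a second system.

\begin{definition}
Write $\Sigma\sim_T\Sigma'$ if, for every deterministic input, $(y_1,\dots,y_{T+1})$ has the same law in both systems. We call $T$ the horizon. The systems are \emph{equivalent} if this holds for all $T$.

Let $n^*(\Sigma)$ be the least dimension of a real JLS equivalent to $\Sigma$, and $s^*(\Sigma)$ the least number of modes among equivalent real systems of that dimension. An equivalent system attaining both is a \emph{minimal realization}.
\end{definition}

The order of minimization is that of~\cite{srd}. The competing systems may have singular modes and irrational entries.

For $|w|=t$, let $H(w)$ be the block lower triangular matrix with blocks
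\[
H(w)_{kj}=CA_{w(j,k]}B,\qquad 0\le j\le k\le t.
\]
Then $H_T=H(\theta_1\cdots\theta_T)$ is the random matrix that maps $(u_0,\dots,u_T)$ to $(y_1,\dots,y_{T+1})$.

\begin{lemma}\label{lem:array}
$\Sigma\sim_T\Sigma'$ if and only if $H_T$ and $H'_T$ have the same law.
\end{lemma}
\begin{proof}
The law of $H_T$ determines the output laws. Conversely, the responses to unit impulses give the possible values of each column of $H_T$, hence a finite set of matrices containing all values of $H_T$. Choose an input $u$ outside the kernels of the nonzero differences of these matrices. The law of $H_Tu$ then determines that of $H_T$.
\end{proof}

\begin{definition}
$\Sigma$ is \emph{reversible} if every $A_i$ is invertible. It is \emph{reduced} if $\sum_w\im A_wB=\R^n$ and $\bigcap_w\ker CA_w=0$. It has \emph{degree} $e$ if the entries of $A_i,B,C$ lie in a field $F$ of degree $e$ over $\Q(z_1,\dots,z_k)$, where $k\ge0$ and the $z_j$ are algebraically independent.
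\end{definition}

Every JLS has some finite degree, and rational matrices give $e=1$. The degree places no restriction on the $p_i$. By \emph{rational data} we mean that the matrices and the probabilities are all rational.

Being reduced is the rank form of weak controllability and observability used in~\cite{srd}. The Kalman reduction restricts to $\sum_w\im A_wB$ and factors out the unobservable subspace. It produces a reduced system and preserves every $H(w)$, the probabilities, reversibility and the field of entries. We ignore systems with identically zero output, which reduce to dimension $0$.

\begin{example}\label{ex}
Let $C=B^\top=[1,0]$ and draw the mode as
\[
\begin{bmatrix}1&0\\0&\epsilon\end{bmatrix}
\begin{bmatrix}1&1\\1&2\end{bmatrix}
\begin{bmatrix}1&0\\0&\delta\end{bmatrix},
\]
where $\epsilon,\delta$ are independent signs and $\epsilon$ is fair. The four modes are invertible and linearly independent, and each is controllable and observable. But $H_T$ depends only on the products $\delta_{k+1}\epsilon_k$, which are independent fair signs whatever the bias of $\delta$. So that bias cannot be identified, and setting $\delta=1$ gives an equivalent system with two modes. In particular, $s^*$ differs from the dimension of the span of the modes, on which the count in~\cite{srd} is based.
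\end{example}

\section{Algorithmic Setup}\label{setup}
As in~\cite{srd}, we suppose that enough independent runs are available for output statistics to be exact. By Lemma~\ref{lem:array}, the data are the laws of the matrices $H_T$.

For $|w|=t$, let $R(w)$ have block columns $A_{w(j,t]}B$ and let $O(w)$ have block rows $CA_{w(0,j]}$, where $0\le j\le t$. The product $O(v)A_\sigma R(w)$ is a lower left corner of $H(w\sigma v)$, so its law is part of the data.

Put $L=n(n-1)/2$. For $|w|=|v|=L$, fix $n$ column positions of $R(w)$ and $n$ row positions of $O(v)$, the same for all words. Call the resulting submatrices $\bar R(w)$ and $\bar O(v)$. For independent random words $w,\sigma,v$ of lengths $L,t,L$, set
\begin{equation}\label{X}
X_t=\bar O(v)A_\sigma\bar R(w).
\end{equation}
For a reduced reversible system, Lemma~\ref{lem:words} below lets us choose the positions so that
\begin{equation}\label{rho}
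\rho:=\Pbb(\det X_0\ne0)>0.
\end{equation}
We use the same positions for any system compared with it.

\begin{algorithm}[h]
\caption{State dimension and candidate matrices}\label{alg1}
\textbf{Input} A bound $\bar n$ on the dimension, and the law of $H_{\bar n(\bar n-1)+1}$
\begin{algorithmic}[1]
\State $n\gets$ the largest rank of $O(v)R(w)$ with $|w|=|v|=\bar n(\bar n-1)/2$
\State Choose positions satisfying~\eqref{rho}
\State $\mathcal Z\gets$ the invertible values of $X_0$
\State $\mathcal A\gets\{Z^{-1}X:Z\in\mathcal Z,\ X\text{ a value of }X_1\}$
\State $\mathcal B\gets\{Z^{-1}Y:Z\in\mathcal Z,\ Y\text{ a value of }\bar O(v)B\}$
\State $\mathcal C\gets$ the values of $C\bar R(w)$
\State \Return $n,\mathcal A,\mathcal B,\mathcal C$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Modes and probabilities, for rational data}\label{alg2}
\textbf{Input} $n,\mathcal A,\mathcal B,\mathcal C$, and the law of $H_T$ for $T=n(n-1)+2K(n)$
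\begin{algorithmic}[1]
\For{$s'=1,2,\dots$}
\For{$B'\in\mathcal B$, $C'\in\mathcal C$, $A'_1,\dots,A'_{s'}\in\mathcal A$}
\If{\eqref{match} has a solution $p'$}
\State \Return $(C',\{A'_i,p'_i\}_{i=1}^{s'},B')$
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg2} looks for a positive probability vector $p'$ with
\begin{equation}\label{match}
\sum_{w\in[s']^T:\ H'(w)=M}p'_w=\Pbb(H_T=M)\quad\text{for all }M.
\end{equation}
Only finitely many of these polynomial equations are nontrivial. The difficulty is to show that a match at this one horizon persists forever.

\section{Main Results}\label{results}
We begin with the state dimension. The first lemma is known in substance~\cite{gsl,mg}; we prove the form we need.

\begin{lemma}\label{lem:words}
If $\Sigma$ is reduced and reversible, then for every $t\ge L$ there are words $w,v$ of length $t$ such that $R(w)$ and $O(v)$ have rank $n$.
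\end{lemma}
\begin{proof}
Let $U_k=\sum_{|\sigma|\le k}A_\sigma^{-1}\im B$. If $U_{k+1}=U_k$, then $U_k$ is invariant under every $A_i^{-1}$, hence under every $A_i$, and so $U_k=\R^n$. Thus $\dim U_k\ge\min(k+1,n)$.

Suppose $V=\im R(w)$ has dimension $k<n$. Some $\sigma$ with $|\sigma|\le k$ has $A_\sigma^{-1}\im B\not\subset V$. Then $\im R(w\sigma)\supset A_\sigma V+\im B$ has dimension greater than $k$. Starting from the empty word, we reach rank $n$ with at most $1+\dots+(n-1)=L$ letters. Further letters preserve the rank. Transposition gives $v$.
\end{proof}

\begin{proposition}\label{prop:dim}
Let $\Sigma$ be reduced and reversible of dimension $n$, and let $\Sigma'$ be any JLS, of dimension $n'$.
\begin{itemize}
\item[(a)] If $\Sigma'\sim_{2L}\Sigma$, then $n'\ge n$. Hence $n^*(\Sigma)=n$.
\item[(b)] If $n'=n$ and $\Sigma'\sim_{2L+1}\Sigma$, then $\Sigma'$ is reversible. After a change of basis, $A'_i\in\mathcal A$, $B'\in\mathcal B$ and $C'\in\mathcal C$, where these are the sets of Algorithm~\ref{alg1} for $\Sigma$.
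\end{itemize}
\end{proposition}
\begin{proof}
(a) The matrix $X'_0$ has the law of $X_0$. It therefore has rank $n$ with positive probability, and it factors through $\R^{n'}$.

(b) The factors in~\eqref{X} are now square and independent for both systems. Hence
\[
\rho=\Pbb(\det X'_1\ne0)=\rho\;\Pbb(\det A'_{\theta'_1}\ne0),
\]
so every $A'_i$ is invertible. Choose $w,v$ such that $Z=\bar O'(v)\bar R'(w)$ is invertible; then $Z\in\mathcal Z$. Change basis so that $\bar R'(w)=I$ and $\bar O'(v)=Z$. Now $ZA'_i$, $ZB'$ and $C'$ are values of $X'_1$, $\bar O'B'$ and $C'\bar R'$. These random matrices have the same laws as their counterparts for $\Sigma$.
\end{proof}

Next we prove a substitute for the Cayley--Hamilton theorem. Let $F$ have degree $e$ over $\Q(z_1,\dots,z_k)$ and let $\xi,\eta$ be indeterminates. In the next two statements, $\Gamma$ is a finitely generated group of matrices
\begin{equation}\label{shape}
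\begin{bmatrix}\xi^iI_m&*&*\\0&G&*\\0&0&\eta^jI_r\end{bmatrix},
\qquad G\in\GL_n(F),\ i,j\in\Z,
\end{equation}
with entries in $F[\xi^{\pm1},\eta^{\pm1}]$.

\begin{lemma}\label{lem:rank}
For every matrix $P$ over $\overline\Q[\Gamma]$, the number $K(en)\rk_\Gamma P$ is an integer.
\end{lemma}
\begin{proof}
Put $d=en$. Fix a basis of $F$ over $\Q(z)$ and replace each element of $F$ by the $e\times e$ matrix of multiplication by it. This embeds $\Gamma$ in a group of the shape~\eqref{shape} whose middle block has size $d$. By finite generation, all entries lie in $\Z[z,1/f(z),\xi^{\pm1},\eta^{\pm1}]$ for some nonzero $f\in\Z[z]$. Fix $z^0\in\Z^k$ with $f(z^0)\ne0$.

Let $\ell$ be an odd prime not dividing $f(z^0)$. Each residue class of $\Z_\ell$ is uncountable. We can therefore send $z_1,\dots,z_k,\xi,\eta$ to algebraically independent elements of $\Z_\ell$ with $z\equiv z^0$ and $\xi\equiv\eta\equiv1\pmod\ell$. This embeds $\Gamma$ in a general linear group over $\Z_\ell$.

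Let $\Gamma_\ell\subset\Gamma$ be the kernel of reduction modulo $\ell$. The reduced matrices are block triangular with diagonal blocks $I,\bar G,I$, where $\bar G\in\GL_d(\mathbb F_\ell)$. So $[\Gamma:\Gamma_\ell]$ divides a power of $\ell$ times
\[
N_\ell=\prod_{i=1}^d(\ell^i-1).
\]
By (R2) and (R3), $[\Gamma:\Gamma_\ell]\rk_\Gamma P$ is an integer. Thus $\rk_\Gamma P$ is rational, and it does not depend on $\ell$. We bound each prime power in its denominator by a separate choice of $\ell$, available by Dirichlet's theorem. Let $v_q$ denote the $q$-adic valuation.

For an odd prime $q$, take $\ell$ to be a primitive root modulo $q^2$. Then $v_q(\ell^i-1)=1+v_q(i/(q-1))$ if $q-1$ divides $i$, and it is $0$ otherwise. For $q=2$, take $\ell\equiv3\pmod8$. Then $v_2(\ell^i-1)$ is $1$ for odd $i$ and $2+v_2(i)$ for even $i$. In both cases $\ell\ne q$, and summing over $i\le d$ gives $v_q(N_\ell)=v_q(K(d))$. Hence the denominator divides $K(d)$.
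\end{proof}

\begin{proposition}\label{prop:CH}
Let $\alpha,\nu,\beta$ be matrices over $\Cbb[\Gamma]$ of sizes $1\times h$, $h\times h$ and $h\times1$. If $\alpha\nu^t\beta=0$ for $0\le t<hK(en)$, then $\alpha\nu^t\beta=0$ for all $t\ge0$.
\end{proposition}
\begin{proof}
Write $K=K(en)$ and suppose first that all coefficients are algebraic. Let $V_t\subset\mathcal H_\Gamma^h$ be the closed range of $[\beta,\nu\beta,\dots,\nu^{t-1}\beta]$, with $V_0=0$. These spaces increase. By Lemma~\ref{lem:rank}, their dimensions lie in $\{0,1/K,\dots,h\}$. By (R1), $V_t=V_{t+1}$ for some $t\le hK$.

This space contains the range of $\beta$. It is invariant under $\nu$, because $\nu V_t\subset V_{t+1}$. By hypothesis and continuity, $\alpha$ vanishes on it. So every $\alpha\nu^j\beta$ is the zero operator, and hence zero in $\Cbb[\Gamma]$.

For complex coefficients, fix the supports of the entries of $\alpha,\nu,\beta$ and treat their coefficients as variables. Each coefficient of $\alpha\nu^t\beta$ is an integer polynomial in these variables. Let $\mathfrak a$ be the ideal generated over $\overline\Q$ by the polynomials with $t<hK$. We have shown that the polynomials for every $t$ vanish at all algebraic zeros of $\mathfrak a$. By the Nullstellensatz, each has a power in $\mathfrak a$. They therefore vanish at all complex zeros too.
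\end{proof}

\begin{theorem}\label{th:finite}
Let $\Sigma$ be reduced and reversible, of dimension $n$ and degree $e$, and put
\[
T=n(n-1)+2K(en).
\]
Every real JLS $\Sigma'$ of dimension at most $n$ with $\Sigma'\sim_T\Sigma$ is equivalent to $\Sigma$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:dim}, $\Sigma'$ is reversible of dimension $n$. After a change of basis, its entries lie in the field $F$ of $\Sigma$. Define
\begin{equation}\label{lift}
\tilde A_i=\begin{bmatrix}\xi I_m&C&0\\0&A_i&B\\0&0&\eta I_r\end{bmatrix},
\end{equation}
together with $\tilde O(v)=\diag(I_m,\bar O(v),I_r)$ and $\tilde R(w)=\diag(I_m,\bar R(w),I_r)$. For words $w,\sigma,v$ of lengths $L,t,L$, consider
\[
g=\tilde O(v)\tilde A_\sigma\tilde R(w).
\]
Its diagonal blocks are $\xi^tI$, $X_t$ and $\eta^tI$. Multiplying out gives the blocks above the diagonal:
\begin{align*}
g_{12}&=\sum_{k=0}^{t-1}\xi^{t-1-k}\,CA_{\sigma(0,k]}\bar R(w),\\
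g_{23}&=\sum_{j=1}^{t}\eta^{j-1}\,\bar O(v)A_{\sigma(j,t]}B,\\
g_{13}&=\sum_{1\le j\le k\le t-1}\xi^{t-1-k}\eta^{j-1}\,CA_{\sigma(j,k]}B.
\end{align*}
These formulas have two consequences.
\begin{itemize}
\item[(i)] $X_t$ and all the displayed coefficients are submatrices of $H(w\sigma v)$ in fixed positions. So $g$ is a function of $H(w\sigma v)$, and the function is the same for both systems.
\item[(ii)] For $t\ge2$, the coefficients of $g_{13}$ are exactly the blocks of $H(\sigma_2\cdots\sigma_{t-1})$.
\end{itemize}

Now set
\begin{gather*}
\alpha=\sum_{v:\ \det\bar O(v)\ne0}p_v[\tilde O(v)],\qquad
\nu=\sum_ip_i[\tilde A_i],\\
\beta=\sum_{w:\ \det\bar R(w)\ne0}p_w[\tilde R(w)].
\end{gather*}
Define $\alpha',\nu',\beta'$ in the same way from $\Sigma'$. The six supports generate a group $\Gamma$ of the form~\eqref{shape}.

The matrix $g$ is invertible exactly when $\bar O(v)$ and $\bar R(w)$ are. Thus $\alpha\nu^t\beta$ is the law of $g$ restricted to its invertible values. By (i) and Lemma~\ref{lem:array},
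\[
\begin{bmatrix}\alpha&-\alpha'\end{bmatrix}
\begin{bmatrix}\nu&0\\0&\nu'\end{bmatrix}^t
\begin{bmatrix}\beta\\\beta'\end{bmatrix}=0
\]
for $t\le2K(en)$. Proposition~\ref{prop:CH} with $h=2$ gives $\alpha\nu^t\beta=\alpha'(\nu')^t\beta'$ for all $t$.

The event that $g$ is invertible is independent of $\sigma$, and it has probability $\rho>0$ in both systems. Push the two measures forward by the map in (ii). We obtain $\rho$ times the law of $H_{t-2}$ and $\rho$ times the law of $H'_{t-2}$. These laws therefore agree for every $t\ge2$.
\end{proof}

\begin{theorem}\label{th:alg}
For a reversible JLS with rational data and dimension at most $\bar n$, Algorithms~\ref{alg1} and~\ref{alg2} terminate and return a minimal realization. It has rational matrices and real algebraic probabilities. Equivalence of two reversible systems with rational data is decidable in exponential space.
\end{theorem}
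\begin{proof}
The data are unchanged by reduction, so assume $\Sigma$ is reduced. Lemma~\ref{lem:words} and Proposition~\ref{prop:dim}(a) show that Algorithm~\ref{alg1} returns $n=n^*$. Its three sets are finite and consist of rational matrices.

Real solvability of~\eqref{match} is decidable, and an algebraic solution can be computed when a solution exists~\cite{bpr}. Any system returned is equivalent to $\Sigma$ by Theorem~\ref{th:finite}, so nothing is returned while $s'<s^*$. By Proposition~\ref{prop:dim}(b), every minimal realization is tried, up to a change of basis, when $s'=s^*$.

To decide equivalence, reduce both systems and apply Theorem~\ref{th:finite} with the one of larger dimension as $\Sigma$. Compare the laws of $H_T$ and $H'_T$ one value at a time by running through all words. This takes space polynomial in the input size and in $T=2^{O(n\log n)}$.
\end{proof}

We turn to lower bounds. The next construction converts vanishing products in a group algebra into systems that agree for a long time but need different numbers of modes.

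\begin{proposition}\label{prop:gadget}
Let $W\subset\GL_d(\R)$ be a group with $-I\notin W$, and let $a_1,\dots,a_\kappa,b,c\in\Q[W]$ be nonzero. Let $\tau$ be the least $t\ge0$ for which some product $c\,a_{i_t}\cdots a_{i_1}b$ is nonzero, with $\tau=\infty$ if there is none. There are reversible single-input single-output systems $\Sigma_0,\Sigma_1$ of dimension $d+1$ such that
\begin{itemize}
\item[(a)] $\Sigma_0\sim_T\Sigma_1$ for every finite $T\le\tau+2$;
\item[(b)] $s^*(\Sigma_0)<s^*(\Sigma_1)$ if $\tau<\infty$.
\end{itemize}
Their probabilities are rational, and their entries lie in the ring generated by the entries of the matrices in $W$.
\end{proposition}
\begin{proof}
\emph{Construction.} Scale each given element $x$ so that $\sum_g|x_g|=1$. Let $\hat x$ be the probability law on $\pm W$ that gives mass $|x_g|$ to the matrix $\operatorname{sign}(x_g)\,g$. For $\mu\in\R[\pm W]$ put
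\[
\mu^\pm=\sum_{g\in W}(\mu_g\pm\mu_{-g})[g].
\]
Since $\pm W\cong W\times\{\pm1\}$, both maps are ring homomorphisms, and together they determine $\mu$. Also $\hat x^-=x$.

Let $C=B^\top=[1,0,\dots,0]$, write $\langle g\rangle=\diag(1,g)$, and put
\[
D=\begin{bmatrix}1&\phi^\top\\\psi&I+\psi\phi^\top\end{bmatrix},\qquad\det D=1.
\]
The vectors $\phi,\psi\in\Z^d$ are chosen below. At each step draw a \emph{label} $\lambda$ uniformly from $[\kappa+2]$. The mode is $\lambda$ times the following matrix:
\begin{itemize}
\item $\langle g\rangle$ with $g\sim\hat a_\lambda$, if $\lambda\le\kappa$;
\item $\langle g\rangle D\langle h\rangle$ with independent $g\sim\hat b$ and $h\sim\hat c$, if $\lambda=\kappa+1$ (a \emph{mix});
\item $\langle\epsilon I\rangle$, if $\lambda=\kappa+2$ (a \emph{flip}).
\end{itemize}
In $\Sigma_0$ we take $\epsilon=1$. In $\Sigma_1$ we take $\epsilon=-1$ with probability $1/4$ and $\epsilon=1$ otherwise. Every mode $A$ has $CAB=\lambda$, so the labels can be read from $H_T$.

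\emph{Proof of (a).} Condition on the labels. Since $C\langle g\rangle=C$ and $\langle g\rangle B=B$, the matrix $H_T$ depends only on the products $G\in\pm W$ of the factors lying between consecutive occurrences of $D$. These products are independent.

Suppose the labels between two consecutive mixes consist of $j$ flips and, in order, $i_1,\dots,i_t\le\kappa$. Let $\mu$ be the law of the corresponding $G$. Then $\mu^+$ is the same in both systems and does not depend on $j$, while
\begin{equation}\label{odd}
\mu^-=\begin{cases}c\,a_{i_t}\cdots a_{i_1}b&\text{in }\Sigma_0,\\
2^{-j}\,c\,a_{i_t}\cdots a_{i_1}b&\text{in }\Sigma_1.\end{cases}
\end{equation}
If $T\le\tau+2$, then $j=0$ or $t<\tau$. In either case the two laws agree.

\emph{Proof of (b).} Fix $f=c\,a_{i_\tau}\cdots a_{i_1}b\ne0$ and $g\in W$ with $f_g\ne0$. Let $\Lambda_j$ be the label word consisting of a mix, then $i_1,\dots,i_\tau$, then $j$ flips, then a mix. The possible values of $G$, over all $j$, lie in one finite set $S\ni g$. A product of nonzero bilinear forms is a nonzero polynomial. So we can choose $\phi,\psi$ such that $G\mapsto\phi^\top G\psi$ is injective on $S$.

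Given $\Lambda_j$, the lower left entry of $H$ is the product of the labels times $1+\phi^\top G\psi$. Hence $G=g$ is an event determined by $H$. By~\eqref{odd}, its conditional probability in $\Sigma_1$ is
\begin{equation}\label{many}
\tfrac12\bigl(\mu^+_g+2^{-j}f_g\bigr),
\end{equation}
which takes infinitely many values as $j$ varies.

Let $\Sigma'$ be a minimal realization of $\Sigma_1$. It is reversible by Proposition~\ref{prop:dim}, applied to the reduction of $\Sigma_1$. Its modes carry labels $C'A'_iB'$, and given any label word, $H'$ has the same conditional law as $H$ in $\Sigma_1$. Suppose only one mode of $\Sigma'$ had the flip label. Given $\Lambda_j$, all randomness would come from the other $\tau+2$ letters, whose joint law does not depend on $j$. Events in this fixed finite probability space have finitely many possible probabilities, contradicting~\eqref{many}. So at least two modes have the flip label.

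Replace them by the single mode $(\kappa+2)I$, with their total probability, and call the result $\Sigma''$. In both $\Sigma''$ and $\Sigma_0$, a flip multiplies the state by $\kappa+2$. Given the labels, $H$ is therefore the same function, in both systems, of the matrix $H$ of the word with the flips deleted. The laws of these shorter matrices are the conditional laws in $\Sigma'$ and $\Sigma_1$ given the shortened label word, and those agree.

Thus $\Sigma''$ is equivalent to $\Sigma_0$. It is reversible and has fewer than $s^*(\Sigma_1)$ modes. By Proposition~\ref{prop:dim}(a), its reduction has dimension $n^*(\Sigma_0)$. This proves (b).
\end{proof}

\begin{lemma}\label{lem:euler}
Let $Q\subset\GL_k(\R)$ be a finite group of order $N\ge2$. Let $Y\subset\R^k$ be the additive group generated by the columns of its elements, and let
\[
W=\left\{\begin{bmatrix}g&z\\0&1\end{bmatrix}:g\in Q,\ z\in Y\right\}.
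\]
There are $a,b,c\in\Q[W]$ such that $ca^tb=0$ for $0\le t<N-1$ and $ca^{N-1}b\ne0$.
\end{lemma}
\begin{proof}
The translations form a free abelian group of finite rank. So $\Q[Y]\subset\Q[W]$ is a commutative domain, on which $Q$ acts by conjugation. Choose $z\in\Z^k$ fixed by no nonidentity element of $Q$, and let $a$ be the translation by $z$. Its conjugates $x_g=[g]a[g]^{-1}$ are distinct. Put
\[
d_g=\prod_{h\ne g}(x_g-x_h),\qquad\Delta=\prod_gd_g\ne0.
\]
Conjugation by $g$ sends $d_I$ to $d_g$ and fixes $\Delta$. Take
\[
c=\sum_{g\in Q}[g],\qquad b=\Bigl(\prod_{g\ne I}d_g\Bigr)c.
\]
Since $[g]c=c$ for $g\in Q$,
\[
ca^tb=\Bigl(\Delta\sum_{g\in Q}\frac{x_g^t}{d_g}\Bigr)c.
\]
For $t\le N-1$, interpolate $X^t$ at the points $x_g$ and compare coefficients of $X^{N-1}$. This gives Euler's classical identity: the sum is $0$ for $t<N-1$ and $1$ for $t=N-1$. Finally $\Delta c\ne0$, because the elements $[g]$, $g\in Q$, form a basis of $\Q[W]$ over $\Q[Y]$.
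\end{proof}

Consider all reversible systems with rational matrices and dimension at most $n$, with any number of modes. Let $T_{\rm dim}(n)$, $T_{\rm mode}(n)$ and $T_{\rm eq}(n)$ be the least horizons at which agreement of two such systems implies equal $n^*$, equal $s^*$ and equivalence, respectively.

\begin{theorem}\label{th:info}
For $n\ge3$ we have $T_{\rm dim}(n)\le n(n-1)$ and
\begin{align*}
2^{n-2}(n-2)!&<T_{\rm mode}(n)\\
&\le T_{\rm eq}(n)\le n(n-1)+2K(n).
\end{align*}
Hence $T_{\rm mode}(n)$ and $T_{\rm eq}(n)$ are both $n!\,2^{\Theta(n)}$. If real algebraic entries are allowed, no finite horizon determines $s^*$ for all reversible systems of dimension at most $4$. Both lower bounds hold for reduced, mean-square stable, single-input single-output systems.
\end{theorem}
\begin{proof}
For the upper bounds, reduce both systems. Then apply Proposition~\ref{prop:dim}(a) or Theorem~\ref{th:finite}, with the one of larger dimension as $\Sigma$. Equivalent systems have equal $s^*$, which gives the middle inequality.

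Lemma~\ref{lem:euler} and Proposition~\ref{prop:gadget}, with $\kappa=1$, give two systems of dimension $k+2$ that agree at horizon $N+1$ and have different $s^*$. For rational matrices, take $k=n-2$ and let $Q$ be the group of signed permutation matrices, so that $N=2^kk!$. For algebraic entries, take $k=2$ and let $Q$ be generated by the rotation through $2\pi/N$, with $N$ arbitrary.

Finally, reduce these systems and multiply all modes by a small rational $\gamma>0$ to make them contractions. This multiplies $H(w)_{kj}$ by $\gamma^{k-j}$, so it preserves $\sim_T$ and $s^*$.
\end{proof}

The number of modes in these examples grows very rapidly with $n$. A different group gives examples of polynomial size.

\begin{theorem}\label{th:hard}
For reversible single-input single-output systems with rational data, deciding equivalence is PSPACE-hard. So is deciding whether two systems have the same $s^*$. Moreover, there are such pairs, of dimension $n$ and description length polynomial in $n$, that agree at horizon $2^{\Omega(n)}$ and have different $s^*$.
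\end{theorem}
\begin{proof}
Let $Q_0$ be the group of the eight signed $2\times2$ permutation matrices, with rows and columns indexed by $\{0,1\}$. Put $E_{xy}=\frac14\sum_{g\in Q_0}g_{xy}[g]$. The relations $\sum_gg_{xy}g_{x'y'}=4\delta_{xx'}\delta_{yy'}$ give the usual identities for matrix units,
\begin{equation}\label{units}
E_{xy}E_{x'y'}=\delta_{yx'}E_{xy'}.
\end{equation}

A deterministic polynomial-space Turing machine with a given input can be compiled into a program with polynomially many memory bits and control states. The head position is kept in the control state. An instruction applies in one control state when one specified bit has a specified value. It overwrites that bit and changes the control state. The program first initializes all its memory, so acceptance does not depend on the initial contents.

Store the control state in logarithmically many further bits, making $k$ bits in all. Let $W=Q_0^k\times\{1\}\subset\GL_{2k+1}(\Z)$, acting block diagonally. Then $-I\notin W$ and $\Q[W]=\Q[Q_0]^{\otimes k}$. For instruction $i$, let $a_i$ have the tensor factor $E_{xy}$ at every bit where it reads $y$ and writes $x$, including all control bits, and the factor $1$ elsewhere. Let $b$ and $c$ read and rewrite, in the same way, the starting and the accepting control state.

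By~\eqref{units}, $c\,a_{i_t}\cdots a_{i_1}b\ne0$ exactly when every value read equals the value last written to that bit, if there is one. This says that $i_1,\dots,i_t$ is an accepting run from some initial memory. So $\tau<\infty$ exactly when the machine accepts.

Each of $a_i,b,c$ has polynomially many terms. In Proposition~\ref{prop:gadget}, take $\phi_i=3^i$ and $\psi_j=3^{(2k+1)j}$. These separate all matrices with entries in $\{0,\pm1\}$, by uniqueness of balanced ternary expansions. Hence $\Sigma_0$ and $\Sigma_1$ are constructed in polynomial time. They are equivalent if the machine does not accept, and have different $s^*$ if it does. Since PSPACE is closed under complement, both problems are PSPACE-hard.

For the last claim, use a program that clears a $j$-bit counter and increments it until it overflows. Here $n=2j+O(\log j)$ and $2^j\le\tau<\infty$.
\end{proof}

Our last result concerns the more general model
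\begin{equation}\label{markov}
x_{k+1}=A_{\theta_k}x_k+B_{\theta_k}u_k,\quad y_k=C_{\theta_k}x_k,\quad x_0=0,
\end{equation}
where $\theta$ is a hidden stationary irreducible Markov chain with transition probabilities $P_{ij}$.

\begin{theorem}\label{th:markov}
Consider two systems~\eqref{markov} with rational $A_i,B_i,C_i$, invertible $A_i$, dimension at most $n$ and at most $s$ modes. If the first $2s(n^2+1+K(n))$ outputs have the same joint law for every input, then the systems are equivalent. In particular, equivalence is decidable when the $P_{ij}$ are also rational.
\end{theorem}
\begin{proof}
Call a word of positive probability a path, and write $i\to j$ if $P_{ij}>0$. For $|w|=t$, the blocks of $H(w)$ are now $C_{w_k}A_{w(j,k-1]}B_{w_j}$ for $1\le j<k\le t$. Those of $R(w)$ and $O(w)$ are $A_{w(j,t]}B_{w_j}$ and $C_{w_j}A_{w(0,j-1]}$ for $1\le j\le t$. The proof of Lemma~\ref{lem:array} still applies. We will use the following consequence of irreducibility and invertibility. If subspaces satisfy $A_iV_i\subset V_j$ for all $i\to j$, or the reverse inclusion for all $i\to j$, then they have equal dimensions and every inclusion is an equality.

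\emph{Reduction.} Let $V_i$ be the sum of $\im R(w)$ over paths $wi$. Then $A_iV_i+\im B_i\subset V_j$ for $i\to j$. So all successors $j$ of $i$ share the subspace $V_j=A_iV_i$. Choosing one basis for each distinct subspace gives a system of the form~\eqref{markov}, with the same $H(w)$ on paths, in which every $V_i$ is the whole space.

Likewise, let $N_i$ be the intersection of $\ker O(v)$ over paths starting at $i$. Then $C_iN_i=0$ and $A_iN_i=N_j$ for $i\to j$, so we may factor out these subspaces. Assume that both systems have been reduced in this way.

\emph{Paths of full rank.} Define $U_i^0=0$ and
\[
U_i^{t+1}=A_i^{-1}\Bigl(\im B_i+\sum_{j:\,i\to j}U_j^t\Bigr).
\]
Thus $U_i^t$ is the sum of $A_\sigma^{-1}\im B_j$ over paths $\sigma$ of length at most $t$ that start at $i$, where $j$ is the last letter of $\sigma$. The spaces increase and are constant from $t=ns$ on. Their limits satisfy $A_iU_i=U_j\supset\im B_i$ for $i\to j$. Hence $U_i\supset V_i$ is the whole space. As in Lemma~\ref{lem:words}, a deficient rank of $R(w)$ can be raised by appending at most $ns$ letters.

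Dually, start from the whole space and iterate
\[
Y_j^{t+1}=\bigcap_{i:\,i\to j}A_i(\ker C_i\cap Y_i^t).
\]
The limits are reached by $t=ns$ and satisfy $A_iY_i=Y_j$ and $C_iY_i=0$, so $Y_i\subset N_i=0$. A deficient rank of $O(v)$ can therefore be raised by prepending at most $ns$ letters.

We obtain paths of full rank and length at most $n^2s$ on each side. Join them by at most $s$ letters and pad the outer ends. This gives a path $wv$ with $|w|=|v|=L:=s(n^2+1)$ for which the rank of $O(v)R(w)$ is the state dimension. So the two reduced systems have equal dimension, and we can choose positions satisfying~\eqref{rho}.

\emph{Extension to all horizons.} Use $B_i,C_i$ in~\eqref{lift}, and put
\begin{gather*}
\beta_i=\sum_w\Pbb(wi)[\tilde R(w)],\qquad\nu_{ji}=P_{ij}[\tilde A_i],\\
\alpha_j=\sum_{v:\,v_1=j}\Pbb(v\mid v_1=j)[\tilde O(v)],
\end{gather*}
where only invertible $\bar R(w)$ and $\bar O(v)$ are included. Again $\alpha\nu^t\beta$ is the law of $g$ restricted to its invertible values, and $g$ is a function of $H(w\sigma v)$. The block $g_{13}$ now determines $H(\sigma)$. Proposition~\ref{prop:CH} with $h\le2s$ shows that these measures agree for all $t$.

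Place a window of fixed length in $\sigma$, at distances $t_1$ and $t_2$ from its ends. For every matrix $M$, both systems give the same probability to the event that $\bar R(w)$ and $\bar O(v)$ are invertible and the window has $H=M$. Take Ces\`aro limits in $t_1$ and $t_2$. By irreducibility and stationarity, the limit is $c\,\Pbb(H=M)$, where $c=\Pbb(\det\bar R\ne0)\Pbb(\det\bar O\ne0)>0$. Summing over $M$ shows that $c$ is the same for both systems. So the laws of $H$ agree for every window length.
\end{proof}

The upper and lower bounds of this section come from the same quantity. A finite matrix group of order $N$ can conceal a difference between two systems for $N$ steps (Lemma~\ref{lem:euler}). Minkowski's bound on the orders of such groups also limits, up to an exponential factor, how long a difference between rational reversible systems can stay concealed (Theorem~\ref{th:finite}).

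\section{Conclusion}\label{conclusion}
For noise-free jump linear systems with invertible modes and hidden i.i.d.\ switching, minimal realization is a finite problem, even when the modes can never be identified from the outputs. The two minimal parameters behave very differently. The state dimension is visible within a quadratic horizon. For rational matrices, the number of modes needs a horizon of $n!\,2^{\Theta(n)}$ in the worst case.

Several questions remain. There is a gap between PSPACE-hardness and our exponential-space equivalence test. With polynomially many modes we have proved only an exponential lower bound on the horizon. We have not studied how many modes can be saved by allowing a larger state and singular matrices. Finally, we have worked with exact laws, so process noise and the number of runs needed for an approximate realization are left open.

\end{document}
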